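\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lv}{\lVert}
\newcommand{\rv}{\rVert}
\newcommand{\htheta}{\widehat{\theta}}
\renewcommand{\epsilon}{\varepsilon}

\title{\textbf{One Equation Shows That Foolish Crowds Must Be Large}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the lower bound of Chatterji and Long on the excess
risk of sparse interpolators in Gaussian linear regression. The proof adds up
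the interpolation constraints, each weighted by its own noise term, and applies
the Cauchy--Schwarz inequality to the one equation that results. Two
applications of Markov's inequality finish the argument; there are no cases and
no random matrix estimates. The bound obtained is stronger by a logarithmic
factor, and it holds for every covariance matrix, target and noise level.
\end{abstract}

\section{Introduction}\label{s:intro}

A linear model can fit $n$ noisy examples exactly and still predict well, a
phenomenon known as benign overfitting \cite{BLLT20}. A standard illustration
uses Gaussian covariates in $\R^p$ whose covariance $\Sigma_{k,\epsilon}$ is
diagonal, with $k$ entries equal to $1$ followed by $p-k$ entries equal to
$\epsilon$. When $p=n^2$, $\epsilon=1/n^2$, and $k$, the noise variance
$\sigma^2$ and the norm of the target $\theta^\star$ are constants, the
interpolator of least $\ell_2$-norm has excess risk $O(1/n)$
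\cite{BLLT20,TB23}.

Chatterji and Long \cite{CL22} showed that such a rate requires the noise to be
shared by a large ``foolish crowd'' of parameters. They proved that, with
covariance $\Sigma_{k,\epsilon}$, an interpolator with at most $s$ nonzero
components has excess risk at least of order
\[
  \frac{\sigma^2 n}{s\log^2(3p/s)},
\]
provided that $\theta^\star$ is supported on the first $k\ll n$ coordinates and
that $\sigma$ is at least a constant multiple of $\lv\theta^\star\rv_2$. Their
proof separates the first $k$ coordinates from the others and treats two cases,
according to the norm of the estimate on the first block. It controls that block
of the design matrix by a singular value bound, and all $s$-column submatrices
of the second block by a Chevet-type inequality \cite{ALLPT12}. A final
calculation, which uses the assumption on $\sigma$, shows that the first block
leaves a constant fraction of the labels' energy unexplained.

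The proof given here uses none of these steps. After whitening, the error of an
interpolator is a vector $v$ whose squared length is the excess risk. It solves
$Zv=\xi$, where $Z$ is a standard Gaussian matrix and $\xi$ is the noise. We keep
a single linear combination of these $n$ equations,
\[
  g\cdot v=\lv\xi\rv_2,\qquad\text{where } g=Z^\top\xi/\lv\xi\rv_2 .
\]
The right-hand side is about $\sigma\sqrt n$. On the left, $g$ is one standard
Gaussian vector, the same for all interpolators. Sparsity confines $v$ to one of
$\binom ps$ fixed subspaces of dimension at most $s+1$, and the projections of
$g$ onto these all have length $O(\sqrt{s\log(3p/s)})$. So $v$ has to be long.
This replaces $\log^2$ by $\log$ in the bound, and it needs no assumption on the
covariance, the target or the noise level.

\paragraph{Additional related work.}
The individual steps have precedents. The whitened system $Zv=\xi$ underlies the
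lower bound of Muthukumar, Vodrahalli, Subramanian and Sahai
\cite[Theorem~1 and Corollary~1]{MVSS20}, which is of order $\sigma^2n/p$ for
all interpolators and is obtained from the singular values of $Z$. Chinot,
L\"offler and van de Geer \cite[Lemma~2.2]{CLG22} bound the norm of an
interpolator of pure noise from below by testing the constraints against
$\xi/\lv\xi\rv_2$. Our Lemma~\ref{l:one} is that inequality for the Euclidean
norm on a suitable subspace. Correlations with the noise also appear in the
analysis of basis pursuit by Ju, Lin and Liu \cite{JLL20} and, together with a
union bound, in the law of robustness of Bubeck and Sellke \cite{BS21}. Bounding
the projections of a Gaussian vector over all supports is routine in the
analysis of sparse least squares \cite[Chapter~2]{RH23}. Our contribution is the
observation that these steps suffice for the whole theorem of \cite{CL22}.

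For basis pursuit with isotropic covariates, lower bounds with a single
logarithm are known when $\theta^\star=0$ \cite{MVSS20} and when $\theta^\star$
is sparse \cite{JLL20}. Wang, Donhauser and Yang \cite{WDY22} found the sharp
constant using the Gaussian minimax theorem. For more recent work on
$\ell_1$ interpolation, see \cite{BS26,SLL26}. Apart from the original one, we
know of no earlier proof that covers all $s$-sparse interpolators in the setting
of \cite{CL22}.

\section{Preliminaries}\label{s:prelim}

Fix a positive semidefinite matrix $\Sigma\in\R^{p\times p}$, a target
$\theta^\star\in\R^p$ and a noise level $\sigma\ge0$. The training data are
\[
  X=Z\Sigma^{1/2},\qquad y=X\theta^\star+\xi,
\]
where
\begin{itemize}
\item $Z\in\R^{n\times p}$ has independent $\cN(0,1)$ entries, so that $X$ has
independent $\cN(0,\Sigma)$ rows, and
\item $\xi\sim\cN(0,\sigma^2I_n)$ is independent of $Z$.
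\end{itemize}
On a fresh example, the expected squared error of $\theta\in\R^p$ is
$\sigma^2+\lv\Sigma^{1/2}(\theta-\theta^\star)\rv_2^2$. Its \emph{excess risk}
is therefore
\begin{equation}\label{e:risk}
  R(\theta)=\lv\Sigma^{1/2}(\theta-\theta^\star)\rv_2^2 .
\end{equation}

We call $\theta$ an \emph{interpolator} if $X\theta=y$, and \emph{$s$-sparse} if
its support has at most $s$ elements. Two further terms come from \cite{CL22}.
The \emph{$(k,p,n,\epsilon,\sigma)$-scenario} is the special case in which
$\Sigma=\Sigma_{k,\epsilon}$ and $\theta^\star_j=0$ for $j>k$. An algorithm is
an \emph{$(s,\delta)$-sparse interpolator} if its output is an $s$-sparse
interpolator with probability at least $1-\delta$. Finally, \emph{basis pursuit}
\cite{CDS01} returns an interpolator of least $\ell_1$-norm.

\paragraph{Notation.}
We write $[p]=\{1,\ldots,p\}$, and $e_1,\ldots,e_p$ for the standard basis of
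$\R^p$. A subscript $J\subseteq[p]$ selects components of a vector or columns of
a matrix. Logarithms are natural.

\section{Main results}\label{s:main}

The lower bound holds for all sparse interpolators at once.

\begin{theorem}\label{t:main}
Let $\Sigma$, $\theta^\star$ and $\sigma$ be arbitrary, and let
$1\le n\le s\le p$ be integers. With probability at least $1-2e^{-n}$, every
$s$-sparse interpolator $\theta$ satisfies
\[
  R(\theta)\ge\frac{\sigma^2n}{240\,s\log(3p/s)} .
\]
\end{theorem}

It contains the main theorem of Chatterji and Long, which reads as follows.

\begin{corollary}[{\cite[Theorem~3.1]{CL22}}]\label{c:cl}
Given $0<c_1\le1$, there are $c_2,c_3>0$ with the following property. Suppose
that $0\le\delta\le c_2$ and
\[
  \sigma\ge c_1\lv\theta^\star\rv_2,\qquad p\ge n+k,\qquad
  n\ge\log^2(1/\delta)+k^{1+c_1},\qquad n\le s\le p-k .
\]
If $\htheta$ is the output of an $(s,\delta)$-sparse interpolator in the
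$(k,p,n,\epsilon,\sigma)$-scenario, then with probability at least $1-4\delta$,
\[
  R(\htheta)\ge\frac{c_3\sigma^2n}{s\log^2(3p/s)} .
\]
\end{corollary}

The constants $c_2=1/4$ and $c_3=1/240$ work for every $c_1$. The case $s=n$ of
Theorem~\ref{t:main} strengthens their bound for basis pursuit
\cite[Theorem~3.2]{CL22} in the same way.

\begin{theorem}\label{t:bp}
Let $\Sigma$ be positive definite, let $\theta^\star$ and $\sigma$ be arbitrary,
and let $1\le n\le p$. With probability at least $1-2e^{-n}$, basis pursuit
returns a vector $\htheta$ with
\[
  R(\htheta)\ge\frac{\sigma^2}{240\log(3p/n)} .
\]
\end{theorem}

The power of the logarithm cannot be lowered further in either theorem. For
$\Sigma=I$, $\theta^\star=0$ and $p=n^2$, basis pursuit has excess risk
$(1+o(1))\sigma^2/\log(p/n)$ with probability tending to one
\cite[Theorem~1]{WDY22}.

\section{Proof of Theorem~\ref{t:main}}\label{s:proof.main}

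The claim is trivial when $\sigma=0$, so we assume that $\sigma>0$. Then
$\xi\ne0$ almost surely.

\begin{definition}\label{d:g}
Let $g:=Z^\top\xi/\lv\xi\rv_2$. For $S\subseteq[p]$, let $\Pi_S$ be the
orthogonal projection onto the span of $\Sigma^{1/2}\theta^\star$ and the
vectors $\Sigma^{1/2}e_j$, $j\in S$.
\end{definition}

Interpolation enters only through a deterministic inequality.

\begin{lemma}\label{l:one}
If $\theta$ is an interpolator with support contained in $S$, then
$\lv\xi\rv_2^2\le\lv\Pi_Sg\rv_2^2\,R(\theta)$.
\end{lemma}

\begin{proof}
The vector $v=\Sigma^{1/2}(\theta-\theta^\star)$ satisfies
$Zv=y-X\theta^\star=\xi$ and $\Pi_Sv=v$. By the Cauchy--Schwarz inequality and
\eqref{e:risk},
\[
  \lv\xi\rv_2=\frac{\xi\cdot Zv}{\lv\xi\rv_2}=g\cdot v=(\Pi_Sg)\cdot v
  \le\lv\Pi_Sg\rv_2\sqrt{R(\theta)} .\qedhere
\]
\end{proof}

To estimate the two squared norms in the lemma, we use the moment generating
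function of a $\chi^2$ variable $W$ with $d$ degrees of freedom:
\begin{equation}\label{e:mgf}
  \E\,e^{\lambda W}=(1-2\lambda)^{-d/2}\qquad(\lambda<1/2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Markov's inequality, \eqref{e:mgf} with $\lambda=-10$, and $e^3<21$,
\[
  \Pr\Big[\lv\xi\rv_2^2\le\frac{\sigma^2n}{20}\Big]
  \le e^{n/2}\,\E\,e^{-10\lv\xi\rv_2^2/\sigma^2}
  =\Big(\frac{e}{21}\Big)^{n/2}\le e^{-n}.
\]
Given $\xi$, the vector $g$ is a linear combination of the independent
$\cN(0,I_p)$ rows of $Z$, with coefficients whose squares sum to one. Hence
$g\sim\cN(0,I_p)$. Since $\Pi_S$ is not random, $\lv\Pi_Sg\rv_2^2$ is $\chi^2$
with at most $|S|+1$ degrees of freedom. Put $L=\log(3p/s)\ge1$, so that
$\binom ps\le(ep/s)^s\le e^{sL}$. By a union bound, Markov's inequality and
\eqref{e:mgf} with $\lambda=1/4$,
\[
  \Pr\Big[\max_{|S|=s}\lv\Pi_Sg\rv_2^2\ge12sL\Big]
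  \le\binom ps\,2^{(s+1)/2}\,e^{-3sL}\le e^{s-2sL}\le e^{-s}\le e^{-n}.
\]
Suppose that neither of these two events occurs. The support of any $s$-sparse
interpolator $\theta$ lies in some $S$ of size $s$, so Lemma~\ref{l:one} gives
$\sigma^2n/20\le12sL\,R(\theta)$, as claimed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:cl}]
Take $c_2=1/4$ and $c_3=1/240$. The condition on $n$ rules out $\delta=0$ and
gives $n\ge\log^2(1/\delta)\ge\log(1/\delta)$, that is, $e^{-n}\le\delta$. So,
with probability at least $1-3\delta$, the output $\htheta$ is an $s$-sparse
interpolator and the conclusion of Theorem~\ref{t:main} holds. The corollary
follows because $\log(3p/s)\le\log^2(3p/s)$.
\end{proof}

\section{Proof of Theorem~\ref{t:bp}}\label{s:proof.bp}

What remains is the familiar fact that basis pursuit uses at most $n$
coordinates (see \cite{CDS01,CL22}). We include an argument that does not go
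through uniqueness of the minimizer.

\begin{lemma}\label{l:sparse}
Under the hypotheses of Theorem~\ref{t:bp}, almost surely an interpolator of
least $\ell_1$-norm exists, and every such interpolator is $n$-sparse.
\end{lemma}

\begin{proof}
Because $X$ has a density, any nonzero polynomial in its entries is almost
surely nonzero. In particular, $X$ almost surely has rank $n$. The interpolators
then form a nonempty closed set, on which the $\ell_1$-norm attains its minimum.

For $J\subseteq[p]$ of size $n+1$ and $\tau\in\{-1,1\}^J$, append the row $\tau$
to $X_J$. The determinant of the resulting square matrix is a nonzero polynomial
in $X$, since $\tau$ extends to a basis of $\R^J$. Almost surely, then, all of
these finitely many matrices are invertible.

Now let $\theta$ be an interpolator with more than $n$ nonzero components. Let
$J$ index $n+1$ of them, and let $\tau$ list their signs. By invertibility,
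there is a $u$ supported in $J$ with $Xu=0$ and $\tau\cdot u_J=-1$. For small
$\eta>0$, the vector $\theta+\eta u$ is an interpolator of $\ell_1$-norm
$\lv\theta\rv_1-\eta$, so $\theta$ is not a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bp}]
Combine Lemma~\ref{l:sparse} with the case $s=n$ of Theorem~\ref{t:main}.
\end{proof}

\section{Discussion}\label{s:discussion}

The cost of sparse interpolation is already visible in the one constraint that
points along the noise. The covariance and the target determine where the
subspaces of Definition~\ref{d:g} lie, but the proof uses only bounds on their
number and dimension. This is why Theorem~\ref{t:main} covers general
covariance matrices, an extension proposed in \cite{CL22}.

That paper also anticipates a sub-Gaussian version, and here one line of the
proof changes. Keep the noise as before, and let the rows $z$ of $Z$ be i.i.d.\
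with $\E\,zz^\top=I_p$ and $\E\,e^{u\cdot z}\le e^{K^2\lv u\rv_2^2/2}$ for all
$u\in\R^p$. Conditioning on $\xi$ shows that $g$ satisfies the same exponential
bound. Following \cite{HKZ12}, introduce an independent $h\sim\cN(0,I_p)$. For
$|S|=s$,
\[
  \E\,e^{\lv\Pi_Sg\rv_2^2/(4K^2)}
  =\E\,e^{g\cdot\Pi_Sh/(\sqrt2K)}
  \le\E\,e^{\lv\Pi_Sh\rv_2^2/4}\le2^{(s+1)/2},
\]
so Theorem~\ref{t:main} holds with $240K^2$ in place of $240$.
Lemma~\ref{l:one} also applies to designs with heavier tails, such as the
log-concave ones mentioned in \cite{CL22}. These would need a different estimate
for the projections of $g$, which we do not pursue.

\end{document}
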